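# Conformal Inference for Sufficient Forecasting With Proportionally Many Factors: Exact Coverage and a Counterexample

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

Yu, Yao, and Xue (2022) attached a conformal prediction set to sufficient forecasting (SF). Their guarantee rests on consistent indices, which they obtain for $K=o(\min\{p^{1/3},T^{1/2}\})$ factors, with $p$ predictors and $T$ dates. We determine how far $K$ can be increased in a strong-factor model with separated leading SF eigenvalues, where the target depends on finitely many factors and the others are independent short-memory Gaussian series. For $K/T\to c\in(0,1)$, we compute the limiting coverage exactly, with either a linear second stage or a local linear one under a bandwidth condition. Calibration residuals pass through a two-sided Wiener–Kolmogorov filter, and the test residual passes through its one-sided counterpart. With a linear second stage, coverage is nominal for every $K=o(T)$. This range is sharp. For every $c\in(0,1)$ and sufficiently many slices, the coverage of both versions can be arbitrarily close to zero in a single-index model with iid Gaussian errors and finitely dependent factors.

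**KEYWORDS:** Conformal inference; Factor models; Proportional asymptotics; Sliced inverse regression; Spectral factorization

## 1. Introduction

Sufficient forecasting (Fan, Xue, and Yao 2017) extracts principal components from a large panel and reduces them to a few indices by sliced inverse regression (Li 1991). Yu, Yao, and Xue (2022), henceforth YYX, let the number of factors $K$ diverge and added a full conformal prediction set. For exchangeable data, such a set is valid for any $K$ (Vovk, Gammerman, and Shafer 2005). For time series, YYX use the theory of Chernozhukov, Wüthrich, and Zhu (2018), which requires the fitted residuals to approach oracle residuals. The supporting rates in YYX, like those of Luo, Xue, and Yao (2017), need $K=o(\min\{p^{1/3},T^{1/2}\})$.

Later work shows that split conformal prediction tolerates serial dependence (Oliveira et al. 2024; Barber and Pananjady 2025; Zhai, Cheng, and Wu 2026). Closest to our question, Jiang et al. (2026) show that the jackknife can undercover severely on time series. They repair it, under a stability condition, by deleting a window after each calibration date. With proportionally many regressors, Gibbs and Candès (2025) analyze full conformal inference for iid data. Atanasov, Zavatone-Veth, and Pehlevan (2024) compute the risks of ridge regression when all regressors share one correlation structure across observations.

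These results leave open whether the restriction on $K$ belongs to the SF prediction set or only to its proof. We answer this question for factors of the kind that YYX simulate. Finitely many of them drive the target, and the rest are independent Gaussian series whose spectra may differ.

First, for $K/T\to c\in[0,1)$, we find the limit law of the in-sample residuals from the estimated factors, both at a typical date and at the last date (Theorem 3.1). The two laws involve different linear filters and different Gaussian noises.

Second, for $c>0$ we obtain the exact limiting coverage of principal component regression (PCR) and, under an eigenvalue gap, of SF (Theorem 4.1). The second stage of SF may be linear, or local linear in $L$ indices with bandwidth $h\to0$ and $Th^{2L+2}\to\infty$. For PCR in a Gaussian linear model, the answer has a closed form (Proposition 4.1).

Third, we show that PCR and linear SF have nominal coverage whenever $K=o(T)$ and $p/\sqrt T\to\infty$, even if the fitted regression is misspecified (Theorem 4.2).

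Fourth, we show that $o(T)$ cannot be replaced by any positive fraction of $T$ (Theorem 4.3). Given enough slices, coverage can then be arbitrarily small, although the errors are iid and the linearity condition holds exactly.

Section 2 describes the procedures. Sections 3 and 4 contain the results, Section 5 evaluates them for autoregressive factors, and Section 6 concludes. All proofs are in the Appendix.

## 2. Revisiting the Prediction Set

### 2.1. Sufficient Forecasting

The model is
$$
x_t=Bf_t+u_t,\qquad Y_t:=y_{t+1}=g(\Phi'f_t)+\epsilon_{t+1},\qquad 1\le t\le T,\tag{2.1}
$$
with $x_t\in\mathbb R^p$, $Ef_t=0$, and $\operatorname{cov}(f_t)=I_K$. We take $K$ as known and center the predictors at their sample mean. Without loss of generality, $EY_t=0$.

Let $\hat F$ be the $T\times K$ matrix of principal components, with $\hat F'\hat F=TI_K$, and put $\hat P=\hat F\hat F'/T$. Fix $H>L$, and let $T$ be a multiple of $H$. SF sorts the dates by $Y_t$ into $H$ equal slices and computes the slice means $\hat\xi_1,\dots,\hat\xi_H$ of the estimated factors. The indices $\hat X_t\in\mathbb R^L$ are the projections of these factors on the $L$ leading eigenvectors of $H^{-1}\sum_i\hat\xi_i\hat\xi_i'$.

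We study three of the fits in YYX, each with an intercept:

- **PCR** regresses $Y_t$ on all estimated factors.
- **SF-LR** regresses $Y_t$ on $\hat X_t$.
- **SF-LLR** uses local linear regression on $\hat X_t$, with a product kernel and bandwidth $h$.

The univariate kernel is a symmetric, compactly supported $C^2$ density that is positive at zero. Singular local fits may be defined arbitrarily.

For a candidate value $y$ of $Y_T$, Algorithm 1 of YYX refits on all $T$ dates and computes residuals $\hat e_t(y)$. Without their computational grid, the prediction set is
$$
\hat C=\Big\{y:\ T^{-1}\#\{t:|\hat e_t(y)|\ge|\hat e_T(y)|\}>\alpha\Big\}.\tag{2.2}
$$
The event $Y_T\in\hat C$ depends only on the fit at $y=Y_T$, which we use from now on.

### 2.2. Connection to Least Squares Projection

Let $\hat D_t\in\mathbb R^H$ have entries $\sqrt H(1\{t\text{ is in slice }i\}-1/H)$. Define $D_t$ in the same way from the population quantiles of $Y_t$. Then
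$$H^{-1}\sum_i\hat\xi_i\hat\xi_i'=T^{-2}\hat F'\hat D\hat D'\hat F.$$
The singular value decomposition of $\hat F'\hat D$ gives
$$
\hat X=\hat P\hat D\hat V,\qquad \hat V=(\hat\lambda_1^{-1/2}\hat v_1,\dots,\hat\lambda_L^{-1/2}\hat v_L),\tag{2.3}
$$
where $(\hat\lambda_l,\hat v_l)$ are the leading eigenpairs of $\hat D'\hat P\hat D/T$. All three fits are therefore determined by the action of $\hat P$ on $Y$ and $\hat D$.

## 3. Asymptotics With Proportionally Many Factors

### 3.1. Assumptions

Write $\langle s\rangle=(2\pi)^{-1}\int_{-\pi}^{\pi}s(\omega)\,d\omega$. Fix $s_0>0$, $C_0<\infty$, and $\varrho\in(0,1)$. Let $\mathcal S$ be the set of spectral densities $s(\omega)=\sum_k\gamma(k)e^{ik\omega}$ with
$$\gamma(0)=1,\qquad s\ge s_0,\qquad |\gamma(k)|\le C_0\varrho^{|k|}.$$
This set is compact in the uniform norm.

**Assumption 3.1 (Active factors).** Only the first $K_0$ factors, denoted by $z_t$, enter $\Phi'f_t$. The process $(z_t,Y_t)_{t\in\mathbb Z}$ is stationary, ergodic, and square integrable, and its law does not depend on $T$. The vector $(z_0,Y_0)$ has a density.

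**Assumption 3.2 (Inactive factors).** The other $n=K-K_0$ factors are stationary Gaussian series, independent of one another and of $(z_t,Y_t)_t$. Their spectral densities $s_1,\dots,s_n$ lie in $\mathcal S$, with empirical distribution converging weakly to $\nu$. Moreover, $K/T\to c\in[0,1)$.

**Assumption 3.3 (Loadings and idiosyncratic errors).** The matrix $B$ is deterministic, $\lambda_{\min}(B'B)/p$ is bounded away from zero, and $p/\sqrt T\to\infty$. The matrix $U=(u_1,\dots,u_T)$ is centered and independent of the factors and the target. It satisfies $\|\operatorname{cov}(\operatorname{vec}U)\|=O(1)$ and $\|U\|^2=O_p(p+T)$.

*Remark 3.1.* If all factors are independent copies of one Gaussian series, a rotation removes the restriction on $\Phi$. Since $p\ge K$, the growth condition on $p$ is automatic when $c>0$. For Gaussian $U$, the covariance bound implies the norm bound, so both serial and cross-sectional dependence are allowed.

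### 3.2. Two Filters

**Proposition 3.1.** There is a unique continuous $a\ge0$ such that
$$
a=c\int\frac{s}{\langle sR\rangle}\,\nu(ds),\qquad R=\frac1{1+a},\tag{3.1}
$$
and $\langle R\rangle=1-c$. For each finite spectral measure $\mu$, there is a unique continuous $b$ such that
$$
b=c\int\frac{s}{\langle sR\rangle^2}\Big\{\int sR^2\,d\mu+\langle sR^2b\rangle\Big\}\nu(ds).\tag{3.2}
$$
The map $\mu\mapsto b$ is linear, positive, and continuous from total variation to the uniform norm. If $c>0$ and $\mu\ne0$, then $\min b>0$. Finally,
$$
\int R^2\,d\mu+\langle R^2b\rangle=\int R\,d\mu.\tag{3.3}
$$

Let $R_k$ and $\ell_k$ be the Fourier coefficients of $R$ and $\log R$. Define
$$
G=\exp\langle\log R\rangle,\qquad Q(\omega)=\sum_{k\ge0}Q_ke^{ik\omega}=\exp\Big(\sum_{k\ge0}\ell_ke^{ik\omega}\Big),
$$
so that $|Q|^2=GR$.

For a stationary series $r_t$, let $b_r$ solve (3.2) with the spectral measure of $r$. For a vector series, $b_r$ is the symmetric matrix with $x'b_rx=b_{x'r}$. The *interior* and *endpoint* transforms of $r$ are
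$$
\begin{aligned}
\mathsf I(r)&=\sum_{k\in\mathbb Z}R_kr_k+\zeta^I,&\zeta^I&\sim N(0,\langle R^2b_r\rangle),\\
\mathsf E(r)&=\sum_{k\ge0}Q_kr_{-k}+\zeta^E,&\zeta^E&\sim N(0,G\langle Rb_r\rangle),
\end{aligned}\tag{3.4}
$$
where the Gaussian terms are independent of $(z_t,Y_t)_t$. We also write
$$
[r,\tilde r]=\sum_kR_kE(r_0\tilde r_k'),\qquad r_t^\circ=r_t-[r,z][z,z]^{-1}z_t.
$$
The inverse exists because $[z,z]\succeq(\min R)I$.

### 3.3. Residuals at Interior Dates and at the Last Date

Put $w_t=(Y_t,D_t')'$ and $\hat w_t=(Y_t-\bar Y,\hat D_t')'$. Let $\hat W$ have rows $\hat w_t'$, and let $(I-\hat P)\hat W$ have rows $\hat r_t'$.

**Theorem 3.1.** Under Assumptions 3.1–3.3:

(i) The empirical law of $(\hat w_t,\hat r_t)_{t\le T}$ converges weakly, in probability, to the law of $(w_0,\mathsf I(w^\circ))$.

(ii) $(\hat w_T,\hat r_T)$ converges in distribution to $(w_0,\mathsf E(w^\circ))$.

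(iii) $\hat W'(I-\hat P)\hat W/T\to[w^\circ,w^\circ]$ in probability.

*Remark 3.2.* The filters $R$ and $Q$ are the classical two-sided and one-sided estimators of white noise observed together with a signal of spectrum $a$ (Whittle 1963). Equation (3.1) is a Toeplitz form of the deterministic equivalent for independent columns with unequal covariances (Wagner et al. 2012). Gaussian fluctuations of related resolvent forms were studied by Bai, Miao, and Pan (2007). Our proof uses Gaussian integration by parts and the Poincaré inequality, as in Pastur and Shcherbina (2011). What we add is the law of the residual at individual dates, including the last one.

## 4. Conformal Inference

By Theorem 3.1(iii), $\hat D'\hat P\hat D/T\to M:=\operatorname{cov}(D_0)-[D^\circ,D^\circ]$. The next condition is needed only for SF.

**Assumption 4.1 (Eigenvalues).** The eigenvalues of $M$ satisfy $\lambda_1>\dots>\lambda_L>\lambda_{L+1}$.

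When $c=0$, the nonzero eigenvalues of $M$ are those of the sliced covariance matrix $\Sigma_{f|y}$ of YYX.

Define $V$ from $M$ as in (2.3), and put $\psi_t=V'D_t$. The limiting indices are
$$
X^I=\psi_0-\mathsf I(\psi^\circ),\qquad X^E=\psi_0-\mathsf E(\psi^\circ).
$$
For SF, define $e^I=Y_0-\bar g(X^I)$ and $e^E=Y_0-\bar g(X^E)$, where
$$
\bar g(x)=\begin{cases}x'\{E(\psi_0Y_0)-[\psi^\circ,Y^\circ]\}&\text{for SF-LR},\\ E(Y_0\mid X^I=x)&\text{for SF-LLR}.\end{cases}\tag{4.1}
$$
For PCR, define $e^I=\mathsf I(Y^\circ)$ and $e^E=\mathsf E(Y^\circ)$. Let $F_I$ be the distribution function of $|e^I|$.

**Theorem 4.1.** Suppose Assumptions 3.1–3.3 and 4.1 hold with $c>0$. For SF-LLR, suppose also that $h\to0$ and $Th^{2L+2}\to\infty$. Then, for each of the three procedures and each $\alpha\in(0,1)$,
$$
P(y_{T+1}\in\hat C)\longrightarrow P\{F_I(|e^E|)<1-\alpha\}.\tag{4.2}
$$

When $c=0$, the two transforms in (3.4) coincide.

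**Theorem 4.2.** Under Assumptions 3.1–3.3 and 4.1 with $K=o(T)$, the coverage of PCR and SF-LR tends to $1-\alpha$. The same holds for SF-LLR with any fixed bandwidth, and with some sequence $h\to0$ satisfying $Th^{2L+2}\to\infty$.

The limit (4.2) is explicit in Gaussian linear models. Let $\mathcal N$ be the standard normal distribution function.

**Proposition 4.1.** Suppose Assumptions 3.1–3.3 hold with $c>0$. Let $Y_t=\phi'z_t+\epsilon_{t+1}$, where $z$ and $\epsilon$ are independent Gaussian processes and $\epsilon$ has spectral density $s_\epsilon$. The limiting coverage of PCR is
$$
2\,\mathcal N\Big(\frac{\mathcal N^{-1}(1-\alpha/2)}{\sqrt\kappa}\Big)-1,\qquad \kappa=\frac{G\,\langle R(s_\epsilon+b_\epsilon)\rangle}{\langle Rs_\epsilon\rangle}.\tag{4.3}
$$

(i) For iid errors, $\kappa=G/(1-c)\le1$, with strict inequality unless $R$ is constant.

(ii) Let $\bar\gamma$ be the autocovariance function of $\bar s=\int s\,\nu(ds)$. As $c\to0$,
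$$\kappa=1+2c\sum_{k\ge1}\bar\gamma(k)\operatorname{corr}(\epsilon_0,\epsilon_k)+O(c^2).$$

(iii) If the errors and all inactive factors have the same spectrum, then $\kappa=cG/\langle R(1-R)\rangle$.

(iv) Let $L=1$ and $\langle Rs_\epsilon\rangle<\operatorname{var}(Y_0)\min R$. Then Assumption 4.1 holds for all large $H$, and the limits (4.2) for SF-LR and SF-LLR tend to (4.3) as $H\to\infty$.

Part (i) might suggest that independent errors prevent undercoverage. They do not when the link is nonlinear.

**Theorem 4.3.** Fix $c,\alpha,\delta\in(0,1)$. For every sufficiently large $H$, there is a model (2.1) with $K_0=L=1$ and the following properties.

(i) The errors are iid Gaussian and independent of the factors, and $g$ is a polynomial.

(ii) The factors are mutually independent and $q$-dependent in time, with $q$ fixed. The active factor has a truncated normal marginal law.

(iii) Assumptions 3.1–3.3 and 4.1 hold both when $K/T\to c$ and when $K/T\to0$.

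(iv) When $K/T\to c$, the limiting coverage is below $\delta$ for PCR, for SF-LR, and for SF-LLR with any bandwidth such that $h\to0$ and $Th^4\to\infty$.

Properties (iii) and (iv) also hold in a Gaussian linear model with moving-average factors and errors.

*Remark 4.1.* The first example satisfies the linearity and coverage conditions of YYX exactly. With iid standard normal $u_{it}$, it also satisfies their Assumptions 3.2, 3.3, and 3.6(i)–(ii). We use their population normalization $\operatorname{cov}(f_t)=I_K$ rather than its sample version. The example limits extensions of their Theorem 4.1, and does not conflict with it in the range of $K$ for which they prove consistency.

## 5. Numerical Illustration

The examples in Theorem 4.3 are extreme, but the effect is visible in ordinary models. Let the inactive factors be AR(1) with a common coefficient $\rho$.

Factorizing $1+a$ gives $R=G|1-\rho e^{i\omega}|^2/|1-\rho Ge^{i\omega}|^2$. The identity $\langle R\rangle=1-c$ becomes $(1+c)\rho^2G^2-(1+\rho^2)G+1-c=0$, so
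$$
G=\frac{2(1-c)}{1+\rho^2+\Delta},\qquad \Delta=\sqrt{(1-\rho^2)^2+4\rho^2c^2}.
$$
For iid errors, $\kappa=2/(1+\rho^2+\Delta)$.

For AR(1) errors with coefficient $\rho$, write $a=\tau s$. Then $\tau\,dc/d\tau=\langle R(1-R)\rangle$ and $\tau\,dG/d\tau=-cG$. Proposition 4.1(iii) gives
$$\kappa=-dG/dc=(1-\rho^2G^2)/\Delta.$$

**Table 1.** Limiting coverage (%) of the nominal 90% PCR set for $\rho=0.8$, evaluated from (4.3).

| $c$ | 0.05 | 0.1 | 0.2 | 0.5 | 0.8 |
|---|---|---|---|---|---|
| iid errors | 90.1 | 90.3 | 91.0 | 93.5 | 95.5 |
| AR(1) errors | 87.3 | 85.6 | 84.8 | 89.6 | 94.4 |

With autoregressive errors, one factor per ten observations costs more than four percentage points. The coverage error is not monotone in $c$, and it changes sign.

## 6. Conclusion

In the model studied here, $K=o(T)$ is the exact range in which the linear SF prediction set is always asymptotically valid. Beyond it, projection on the factors acts as a time filter, and the last date is filtered differently from the calibration dates. Two cases are not covered: non-Gaussian inactive factors, and SF-LLR with a prescribed vanishing bandwidth when $K=o(T)$.

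## Appendix: Proofs

Throughout, $T$ is large and $C$ does not depend on $T$. Let $N$ be the $T\times n$ matrix of inactive factors, with columns $N_j$. Put
$$\Omega=(N'N)^{-1},\qquad N^+=\Omega N',\qquad \Pi=I-NN^+.$$
Let $\mathcal T(s)$ be the $T\times T$ Toeplitz matrix of $s$. Then
$$\Gamma_j:=\operatorname{cov}(N_j)=\mathcal T(s_j)=\sum_k\gamma_j(k)J_k,$$
where the shift matrices $J_k$ have norm at most one. Put $\Lambda_k=\operatorname{diag}_j\gamma_j(k)$.

For a deterministic $d\in\mathbb R^T$, define $e=\Pi d$, $\beta=N^+d$, and
$$
a_T=\sum_jE(\Omega_{jj})s_j,\qquad b_{T,d}=\sum_jE(\beta_j^2)s_j,\qquad \mathbf R=\{I+\mathcal T(a_T)\}^{-1}.
$$

### A.1. A Normal Approximation for Residuals

**Lemma A.1.** Every fixed moment of $\sqrt T\|N^+\|$ is bounded.

*Proof.* Choose $\eta>0$ with $n\le(1-\eta)T$. For a unit vector $x$, the Gaussian vector $Nx$ has covariance at least $s_0I$. Hence $P(\|Nx\|\le\varepsilon\sqrt T)\le(C\varepsilon)^T$.

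Since $\operatorname{vec}N$ has bounded covariance, $P(\|N\|>m\sqrt T)\le e^{-m^2T/C}$ for large $m$. An $(\varepsilon/m)$-net of the unit sphere gives
$$
P\{\sigma_{\min}(N)\le\varepsilon\sqrt T\}\le(3m/\varepsilon)^n(2C\varepsilon)^T+e^{-m^2T/C}.
$$
With $m=\varepsilon^{-\eta/2}$, this is at most $2\varepsilon^{\eta T/4}$ for all $\varepsilon$ below a constant. Integrating the tail proves the claim. ∎

**Lemma A.2.** Let $\|d\|^2=O(T)$ and $\|u\|=1$. Define
$$
S=u'(\Pi-\mathbf R)d,\quad \sigma^2=u'\mathbf R\mathcal T(b_{T,d})\mathbf Ru,\quad d^*(u)=\sum_k\varrho^{|k|}|u'\mathbf RJ_k\mathbf Rd|.
$$

(a) $|ES|\le CT^{-1/2}$ and $ES^2\le C$.

(b) $|ES^2-\sigma^2|\le CT^{-1/2}\{1+d^*(u)\}$.

(c) $|Ee^{i\xi S}-e^{-\xi^2\sigma^2/2}|\le CT^{-1/2}\{1+d^*(u)\}\{|\xi|+\min(\xi^2,\sigma^{-2})\}$.

(d) Every smooth 1-Lipschitz function of $\Pi d$ has variance at most $C$.

*Proof.* When $N$ moves in a direction $\dot N$,
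$$
\dot e=-\Pi\dot N\beta-(N^+)'\dot N'e,\quad \dot\beta=\Omega\dot N'e-N^+\dot N\beta,\quad \dot\Omega=-\Omega(\dot N'N+N'\dot N)\Omega.\tag{A.1}
$$
By Lemma A.1, the derivatives of $e$, $\beta'\Lambda_k\beta$, and $\operatorname{tr}(\Lambda_k\Omega)$ have norms $O(1)$, $O(\varrho^{|k|}T^{-1/2})$, and $O(\varrho^{|k|}T^{-1})$ in every moment. The last bound uses $\|N\Omega\Lambda_k\Omega\|_F\le\sqrt n\|\Lambda_k\|\|N^+\|^3$. Rank-deficient matrices have codimension at least two, so the Gaussian Poincaré inequality and integration by parts apply.

The Poincaré inequality gives (d). Put
$$
\hat A=\sum_j\Omega_{jj}\Gamma_j=\sum_k\operatorname{tr}(\Lambda_k\Omega)J_k,\qquad
\hat\Sigma=\sum_j\beta_j^2\Gamma_j=\sum_k(\beta'\Lambda_k\beta)J_k.
$$
The same inequality gives, in $L^2$,
$$
\|\hat A-\mathcal T(a_T)\|=O(T^{-1}),\qquad \|\hat\Sigma-\mathcal T(b_{T,d})\|=O(T^{-1/2}).\tag{A.2}
$$

Let $v=\mathbf Ru$, and let $\varphi$ be smooth with bounded derivative. Start from $v'(d-e)=\sum_j(v'N_j)\beta_j$. Integration by parts in $N_j$ differentiates along the direction $\Gamma_jv$, so (A.1) yields
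$$
E\{v'(d-e)\varphi(S)\}=E\{(v'\hat Ae-\eta_1)\varphi(S)\}-E\{(u'\Pi\hat\Sigma v+\eta_2)\varphi'(S)\},
$$
where
$$
\eta_1=\sum_k\beta'\Lambda_kN^+J_kv,\qquad \eta_2=\sum_k(\beta'\Lambda_kN^+u)(v'J_ke).
$$
Set $\eta_3=v'\{\hat A-\mathcal T(a_T)\}e$ and $\eta_4=u'\Pi\hat\Sigma v-\sigma^2$. Since $S=v'\{I+\mathcal T(a_T)\}e-v'd$,
$$
E\{S\varphi(S)\}=\sigma^2E\varphi'(S)+E\{(\eta_1-\eta_3)\varphi(S)\}+E\{(\eta_2+\eta_4)\varphi'(S)\}.\tag{A.3}
$$

Both $\eta_1$ and $\eta_3$ are $O(T^{-1/2})$ in $L^2$. Taking $\varphi=1$ and using (d) proves (a). By homogeneity, for all deterministic $x$ and $\tilde x$,
$$
E\{x'(\Pi-\mathbf R)\tilde x\}^2\le C\|x\|^2\|\tilde x\|^2/T.\tag{A.4}
$$
Equations (A.2) and (A.4) give $E|\eta_4|\le CT^{-1/2}$. Applying (A.4) to $v'J_ke$ gives $E|\eta_2|\le CT^{-1/2}\{1+d^*(u)\}$. Now $\varphi(x)=x$ proves (b).

For $\chi(\xi)=Ee^{i\xi S}$, (A.3) gives
$$
|\chi'(\xi)+\xi\sigma^2\chi(\xi)|\le CT^{-1/2}\{1+d^*(u)\}(1+|\xi|).
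$$
Multiplying by $e^{\xi^2\sigma^2/2}$ and integrating proves (c). ∎

For the $t$th coordinate vector $u$, write $d_t^*=d^*(u)$. Minkowski's inequality gives $\sum_t(d_t^*)^2\le C\|d\|^2$.

### A.2. The Filters

**Lemma A.3.** (a) Equation (3.1) has a unique solution, and $a_T\to a$ uniformly.

(b) $|\mathbf R_{st}|\le2e^{-\theta|s-t|}$ for some $\theta>0$. For fixed $k$, $\mathbf R_{t,t+k}\to R_k$ as $\min(t,T-t)\to\infty$. For fixed $k\ge0$, $\mathbf R_{T,T-k}\to Q_k$.

(c) Let $r_t$ be stationary, ergodic, and square integrable. For almost every path, if $\sum_{t\le T}(d_t-r_t)^2=o(T)$, then $b_{T,d}\to b_r$ uniformly and
$$
\sum_{t\le T}\Big\{(\mathbf Rd)_t-\sum_kR_kr_{t+k}\Big\}^2=o(T).\tag{A.5}
$$

*Proof of Lemma A.3 and Proposition 3.1.*

*Step 1: the rows of $\mathbf R$.* The $k$th Fourier coefficient of $a_T$ is $O(\varrho^{|k|})$. For small $\theta$, conjugation by $\operatorname{diag}(e^{\pm\theta t})$ therefore changes $\mathcal T(a_T)$ by at most $1/2$ in norm. The conjugates of $\mathbf R$ then have norm at most 2, which proves the decay in (b). This is the argument of Combes and Thomas (1973).

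Pass to a subsequence along which $a_T$ converges uniformly to some $a$, and put $R=1/(1+a)$. A limit of interior rows of $\mathbf R$ is a summable convolution inverse of $1+a$, so it equals $(R_k)$.

A limit $(x_k)_{k\ge0}$ of the last row solves
$$
\sum_{l\ge0}(1+a)_{k-l}\,x_l=1\{k=0\},\qquad k\ge0,
$$
where subscripts on $1+a$ denote Fourier coefficients. Positivity makes the square-summable solution unique. The function $(1+a)Q=\exp(-\sum_{k\ge1}\ell_ke^{-ik\omega})$ has constant coefficient one and no positive frequencies. Hence $x_k=Q_k$.

*Step 2: the equation for $a$.* Let $\Pi_j$ be the residual projection without column $j$. Then $\Omega_{jj}^{-1}=N_j'\Pi_jN_j$, and $\Pi_j-\Pi$ is a projection of rank one. Conditioning on $\Pi_j$, and then using (A.4) and Step 1, gives
$$
(T\Omega_{jj})^{-1}=T^{-1}\operatorname{tr}(\Gamma_j\mathbf R)+O_p(T^{-1/2})=\langle s_jR\rangle+o_p(1).
$$
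By Lemma A.1, $T\Omega_{jj}-\langle s_jR\rangle^{-1}\to0$ in every moment, uniformly in $j$. Averaging over $j$ proves (3.1).

Uniqueness follows from the scaling argument of Yates (1995). If $a\ne\tilde a$ are solutions, we may assume $m=\max\{(1+a)/(1+\tilde a)\}>1$. Then (3.1) gives $a\le m\tilde a$. Thus $1+a<m(1+\tilde a)$ everywhere, a contradiction. Parts (a) and (b) therefore hold along the full sequence. Multiplying (3.1) by $R$ and integrating gives $\langle1-R\rangle=c$.

*Step 3: solving (3.2).* The part $\mathcal L$ of (3.2) that is linear in $b$ is a positive operator, and
$$
\langle R|\mathcal Lb|\rangle\le\langle aR^2|b|\rangle\le\max(1-R)\,\langle R|b|\rangle.
$$
So $\mathcal L$ is a contraction in weighted $L^1$. It also maps $L^1$ boundedly into the continuous functions. This gives existence, uniqueness, positivity, and continuity in $\mu$. The forcing term is bounded away from zero when $c>0$ and $\mu\neq0$. Multiplying (3.2) by $R$ and integrating gives (3.3).

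*Step 4: part (c).* Equation (A.5) follows from (b), $\|\mathbf R\|\le1$, and the ergodic theorem for the square of $\sum_ke^{-\theta|k|/2}|r_{t+k}|$.

Pass to a subsequence along which $b_{T,d}$ converges uniformly to some $b$. We have
$$\beta_j=\Omega_{jj}N_j'\Pi_jd,\qquad \|\Pi_jd-e\|^2=\Omega_{jj}(N_j'\Pi_jd)^2.$$
Given $\Pi_j$, the variable $N_j'\Pi_jd$ is Gaussian with variance $d'\Pi_j\Gamma_j\Pi_jd=O(T)$. Hence $E\|\Pi_jd-e\|^2=O(1)$, and Step 2 gives
$$
TE\beta_j^2=\langle s_jR\rangle^{-2}\,T^{-1}E(e'\Gamma_je)+o(1).
$$
Apply Lemma A.2(a)–(b) to coordinate vectors and to their pairwise sums. With $\mu$ the spectral measure of $r$, this gives
$$
\begin{aligned}
T^{-1}E(e'\Gamma_je)&=T^{-1}d'\mathbf R\Gamma_j\mathbf Rd+T^{-1}\operatorname{tr}\{\Gamma_j\mathbf R\mathcal T(b_{T,d})\mathbf R\}+o(1)\\
&=\int s_jR^2\,d\mu+\langle s_jR^2b\rangle+o(1).
\end{aligned}
$$
The errors are uniform in $j$ because $|\gamma_j(k)|\le C_0\varrho^{|k|}$. Thus $b$ solves (3.2), and $b=b_r$. ∎

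Let $Z$ have rows $(1,z_t')$. By (A.4), (A.5), and the ergodic theorem,
$$
r'\Pi\tilde r/T=r'\mathbf R\tilde r/T+O_p(T^{-1/2}),\qquad r'\mathbf R\tilde r/T\to[r,\tilde r]\ \text{ a.s.}\tag{A.6}
$$
whenever $r_t$ and $\tilde r_t$ are square-integrable functions of $(z_t,Y_t)$. In particular, $Z'\Pi Z/T$ has a positive definite limit.

### A.3. The Estimated Factors

Let $F$ be the sample-centered matrix of true factors, and let $P$ be the projection on its columns.

**Lemma A.4.** $\|\hat P-P\|=O_p(\varepsilon_T)$, where $\varepsilon_T^2=1/T+1/p$. If $w$ depends only on the factors and the target, and $\|w\|=O_p(\sqrt T)$, then $\{(\hat P-P)w\}_T=o_p(1)$.

*Proof.* Lemma A.1, the limit of $Z'\Pi Z/T$, and $\|Z\|=O_p(\sqrt T)$ give $\|(Z,N)^+\|=O_p(T^{-1/2})$. Hence $\|F^+\|=O_p(T^{-1/2})$.

Center $U$ over time, which preserves Assumption 3.3, and put $A=U'B(B'B)^{-1}$. The Gram matrix of the centered panel is
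$$
(F+A)B'B(F+A)'+U'\{I-B(B'B)^{-1}B'\}U.
$$
We have $\|A\|\|F^+\|=O_p(\varepsilon_T)$. The first term therefore has rank $K$, with nonzero eigenvalues at least of order $pT$. The second has norm $O_p(p+T)$. By the sine theorem of Davis and Kahan (1970), $\hat P$ is within $O_p(\varepsilon_T^2)$ of the projection on $F+A$. Expanding that projection gives
$$
\hat P-P=(I-P)AF^++\{(I-P)AF^+\}'+O_p(\varepsilon_T^2).
$$

Given the factors and the target, $x'AF^+\tilde x$ has second moment at most $Cp^{-1}\|F^+\|^2\|x\|^2\|\tilde x\|^2$. Thus
$$\{(\hat P-P)w\}_T=O_p(p^{-1/2}+\sqrt T\varepsilon_T^2)=o_p(1).\qquad∎$$

### A.4. Proof of Theorem 3.1

Let $W$ and $W^\circ$ have rows $w_t'$ and $(w_t^\circ)'$. The ergodic Glivenko–Cantelli theorem and continuity of the law of $Y_0$ give $\|\hat W-W\|_F^2=o(T)$ almost surely. They also give $\hat w_{T-k}-w_{T-k}=o_p(1)$ for each fixed $k$.

Since $\hat W$ is centered,
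$$
(I-P)\hat W=\Pi(\hat W-Z\hat\Theta),\qquad \hat\Theta=(Z'\Pi Z)^{-1}Z'\Pi\hat W.\tag{A.7}
$$
By (A.6), the intercept row of $\hat\Theta$ tends to zero and its other rows tend to $[z,z]^{-1}[z,w]$.

By (A.4) and Lemma A.3(b), the last row of $\Pi Z$ is $O_p(1)$ and that of $\Pi(\hat W-W)$ is $o_p(1)$. With Lemma A.4, it follows that $(I-\hat P)\hat W-\Pi W^\circ$ has Frobenius norm $o_p(\sqrt T)$ and last row $o_p(1)$. Part (iii) follows from (A.6), and it suffices to prove (i) and (ii) for $\Pi W^\circ$.

Condition on $(z_t,Y_t)_t$, and fix a linear combination $r=W^\circ\xi$. Lemma A.2(c) gives
$$
Ee^{i(\Pi r)_t}=\exp\{i(\mathbf Rr)_t-\sigma_t^2/2\}+O\{T^{-1/2}(1+r_t^*)\}.\tag{A.8}
$$
By Lemma A.3, $\sigma_t^2\to\langle R^2b_r\rangle$ at interior dates, whereas $\sigma_T^2\to\langle|Q|^2b_r\rangle=G\langle Rb_r\rangle$.

For (i), consider the empirical characteristic function $T^{-1}\sum_t\exp\{i\tilde\xi'w_t+i(\Pi r)_t\}$. Its conditional variance is $O(1/T)$ by Lemma A.2(d). By (A.8), (A.5), and the ergodic theorem, its conditional mean tends to $E\exp\{i\tilde\xi'w_0+i\mathsf I(r)\}$.

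For (ii), Lemma A.3(b) gives $r_T^*=O_p(1)$ and $(\mathbf Rr)_T-\sum_{k\ge0}Q_kr_{T-k}\to0$ in $L^2$. Multiply (A.8) at $t=T$ by $e^{i\tilde\xi'w_T}$, take expectations, and use bounded convergence and stationarity. ∎

### A.5. Proofs of Theorems 4.1 and 4.2

Signs of eigenvectors do not affect the fitted values, so we may assume $\hat V\to V$. By (2.3) and Theorem 3.1, $(Y_t,\hat X_t)$ has empirical limit $(Y_0,X^I)$ and last-date limit $(Y_0,X^E)$.

For $x\ne0$, the variable $x'\psi_0$ is nonconstant and takes finitely many values. It cannot be linear in $z_0$, so $\psi_0^\circ$ has nonsingular covariance. Also $Y_0^\circ\ne0$, because $(z_0,Y_0)$ has a density. For $c>0$, the Gaussian terms of the transforms of $\psi^\circ$ and of $Y^\circ$ are therefore nondegenerate.

*Step 1: the linear fit.* The indices have sample mean zero and sample covariance $I_L$. The slope is $\hat V'\hat D'\hat PY/T$, which converges to the slope in (4.1) by Theorem 3.1(iii).

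*Step 2: the local linear fit when $c>0$.* Here $\|\hat P-P\|=O_p(T^{-1/2})$. Replace $\Pi$ by $\mathbf R$ in the inner products among the columns of $(Z,\hat D)$ that determine (2.3) and (A.7). This produces matrices $V_T$ and $\Theta_T$ that depend only on $(z_t,Y_t)_t$. By (A.4) and Assumption 4.1, the replacement changes them by $O_p(T^{-1/2})$. Hence
$$
\|\hat X-\tilde X\|_F=O_p(1),\qquad \tilde X=\hat DV_T-\Pi d,\qquad d=(\hat D-Z\Theta_T)V_T.
$$
Moreover, $\sum_t\|d_t-\psi_t^\circ\|^2=o(T)$ almost surely.

Condition on $(z_t,Y_t)_t$. Let $m_t$ and $\Sigma_t$ be the mean and covariance in the normal approximation of $\tilde X_t$ from Lemma A.2. Lemma A.3(c) and Proposition 3.1 give $\Sigma_t\succeq I/C$ for all $t$.

For the weights $\pi_t=1$ or $\pi_t=Y_t$, define
$$
\hat\chi(\xi)=\frac1T\sum_t\pi_te^{i\xi'\hat X_t},\qquad \chi_T(\xi)=\frac1T\sum_t\pi_te^{i\xi'm_t-\xi'\Sigma_t\xi/2}.
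$$
Define $\tilde\chi$ like $\hat\chi$, using $\tilde X$. The Cauchy–Schwarz inequality and Lemma A.2(c)–(d) give, uniformly in $\xi$,
$$
|\hat\chi-\tilde\chi|\le\|\xi\|\,O_p(T^{-1/2}),\qquad E|\tilde\chi-\chi_T|\le C(1+\|\xi\|)T^{-1/2}.\tag{A.9}
$$

Let $\mathcal K$ be the product kernel times a monomial of degree at most two, and write $\mathcal K(x)=\int\check{\mathcal K}(\xi)e^{i\xi'x}d\xi$. Each univariate factor is $C^2$ with compact support, so $\int(1+\|\xi\|)|\check{\mathcal K}|<\infty$ by Plancherel's theorem. The entries of the rescaled local normal equations are
$$
\frac1{Th^L}\sum_t\pi_t\,\mathcal K\Big(\frac{\hat X_t-x}{h}\Big)=\int\check{\mathcal K}(h\xi)e^{-i\xi'x}\hat\chi(\xi)\,d\xi.\tag{A.10}
$$
By (A.9), replacing $\hat\chi$ by $\chi_T$ costs $O_p(T^{-1/2}h^{-L-1})=o_p(1)$, uniformly in $x$.

We have $|\chi_T(\xi)|\le Ce^{-\|\xi\|^2/C}$ and $\chi_T(\xi)\to E(\pi_0e^{i\xi'X^I})$. By dominated convergence, (A.10) tends uniformly to
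$$\Big(\int\mathcal K\Big)\,E(\pi_0\mid X^I=x)\,p_I(x),$$
where $p_I$ is the positive continuous density of $X^I$. Since the kernel is symmetric, the local linear fit converges to $\bar g$ uniformly on compact sets, in probability.

*Step 3: coverage.* For all three procedures, the residuals now have empirical limit $e^I$ and last-date limit $e^E$.

When $c>0$, the laws of $(Y_0,X^I)$ and $(Y_0,X^E)$ are both equivalent to the product of the law of $Y_0$ and Lebesgue measure. Thus $e^I$ and $e^E$ have equivalent laws without atoms. The same holds for PCR, where both have positive densities.

It follows that the p-value in (2.2) converges in distribution to $1-F_I(|e^E|)$. This limit has no atoms, because $F_I(|e^I|)$ is uniform. Theorem 4.1 follows.

*Step 4: the case $c=0$.* Now $R=Q=1$ and $b=0$. The common index $X^I=X^E$ is a linear function of $z_0$ with covariance $I_L$. For PCR and SF-LR, $e^I=e^E$ has a density, so the limiting p-value is uniform.

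For SF-LLR with fixed $h$, the local normal equations converge locally uniformly to their population versions. This follows from weak convergence, equicontinuity, and the bound on $T^{-1}\sum_tY_t^2$. The population equations are nonsingular on an open set containing the support of $X^I$. The two limiting residuals therefore again coincide and have a density, so coverage tends to $1-\alpha$. A diagonal argument over $h=1,1/2,1/3,\dots$ gives the required bandwidth sequence. ∎

### A.6. Proof of Proposition 4.1

We first record a continuity property.

**Lemma A.5.** Fix $c>0$ and $\nu$. Regard the right side of (4.2) as a function of the process $(z_t,Y_t,\psi_t)$. It is continuous under jointly stationary $L^2$ convergence at any process for which $Y_0$ has no atoms, $Y_0^\circ\ne0$, and $\psi_0^\circ$ has nonsingular covariance.

*Proof.* The series $Y^\circ$ and $\psi^\circ$ converge in $L^2$, so their spectral measures converge in total variation. The filtered terms in (3.4) converge in $L^2$. By Proposition 3.1, the Gaussian covariances converge to nonsingular limits.

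The functions $p_I$ and $E(Y_0\mid X^I=\cdot)\,p_I$ are Gaussian convolutions, so they converge uniformly. Hence both versions of $\bar g$ converge locally uniformly, and $e^I$ and $e^E$ converge in law. The argument of Step 3 above finishes the proof. ∎

In the linear model, $Y^\circ=\epsilon$. By (3.3) and (3.4), the PCR residuals $e^I$ and $e^E$ are centered normal with variances $\langle Rs_\epsilon\rangle$ and $G\langle R(s_\epsilon+b_\epsilon)\rangle$. This proves (4.3).

(i) For $s_\epsilon=1$, the function $b=a$ solves (3.2). Thus $\kappa=G/\langle R\rangle$, and Jensen's inequality applies.

(ii) Since $\langle s(1-R)\rangle\le c\max s$, equation (3.1) gives $R=1-c\bar s+O(c^2)$. Hence $G=1-c+O(c^2)$. Equation (3.2) gives $\langle Rb_\epsilon\rangle=c\langle\bar ss_\epsilon\rangle+O(c^2)$. Substitute into (4.3) and use Parseval's identity.

(iii) Here $a=\tau s$ and $b_\epsilon=ms$ for scalars $\tau$ and $m$. Equation (3.2) becomes $m=(1+m)\langle(1-R)^2\rangle/c$. Therefore $\kappa=G(1+m)=cG/\langle R(1-R)\rangle$.

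(iv) Put $v=\operatorname{var}(Y_0)$ and $\lambda_*=1-\langle Rs_\epsilon\rangle/v>1-\min R$. On the orthogonal complement of the constant vector, $M$ represents the bounded quadratic form
$$\mathcal M(f)=Ef(Y_0)^2-[f(Y)^\circ,f(Y)^\circ],$$
restricted to centered functions that are constant on slices.

Decompose a centered $f$ as $f(Y_t)=xY_t/\sqrt v+f_\perp(Y_t)$, with $f_\perp(Y_t)$ orthogonal to $Y_t$. By joint normality, $f_\perp(Y_t)$ is uncorrelated with every $z_s$ and $Y_s$. Hence
$$
\mathcal M(f)\le\lambda_*x^2+(1-\min R)\,Ef_\perp(Y_0)^2,
$$
with equality when $f_\perp=0$.

The min–max principle gives $\lambda_2\le1-\min R$. Slice averages of $Y_0$ converge to $Y_0$ in $L^2$ as $H\to\infty$, so $\lambda_1\to\lambda_*$. The displayed bound then gives $\psi_t\to Y_t/\sqrt{v\lambda_*}$ in $L^2$, up to sign.

At this limit, $\sqrt{v\lambda_*}\,X^I=Y_0-\mathsf I(\epsilon)$. By (3.3), this variable is uncorrelated with $\mathsf I(\epsilon)$, and hence independent of it. Both formulas in (4.1) therefore give $\bar g(x)=\sqrt{v\lambda_*}\,x$. The limiting residuals are those of PCR, and Lemma A.5 applies. ∎

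### A.7. Proof of Theorem 4.3

*Step 1: a spectrum with large $\kappa$.* For $\eta\in(0,1)$, let
$$
R^*(\omega)=\begin{cases}(1-c)\eta,&|\omega|\le\pi c,\\ 1-c\eta,&\text{otherwise}.\end{cases}
$$
Then
$$
\langle R^*\rangle=1-c,\qquad \langle R^*(1-R^*)\rangle\le2c(1-c)\eta,\qquad \exp\langle\log R^*\rangle\ge(1-c)\eta^c.
$$
The ratio in Proposition 4.1(iii), evaluated at $R^*$, is thus at least $\eta^{c-1}/2$. This tends to infinity as $\eta\to0$.

Write $1/R^*-1=\tau^*s^*$ with $\langle s^*\rangle=1$, and let $s^{(q)}$ be the Fejér mean of $s^*$ of degree $q$. These functions are MA($q$) spectra with common positive lower and upper bounds, and they converge to $s^*$ almost everywhere.

For $\nu$ concentrated at $s^{(q)}$, we have $a=\tau_qs^{(q)}$, where $\langle(1+\tau_qs^{(q)})^{-1}\rangle=1-c$. Monotonicity gives $\tau_q\to\tau^*$, so the ratios converge too. Fix $\eta$ and $q$ such that (4.3) is below $\delta/3$.

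*Step 2: the Gaussian model.* Let $z_t$, $\epsilon_t$, and all inactive factors be independent Gaussian series with spectrum $s^{(q)}$. Take iid standard normal $u_{it}$, and any $B$ and $p$ allowed by Assumption 3.3. Put $Y_t=\phi z_t+\epsilon_{t+1}$, with $\phi$ large enough for Proposition 4.1(iv).

For all large $H$, Assumption 4.1 holds and the three limiting coverages are below $\delta/2$. At $c=0$, the matrix $M=\operatorname{cov}(D_0,z_0)\operatorname{cov}(z_0,D_0)$ has rank one, so Assumption 4.1 holds there too. This proves the last sentence of the theorem.

*Step 3: iid errors.* Fix such an $H$. We move the serially dependent error into the fine digits of the active factor. Let $F_k$ be the distribution function of a standard normal variable truncated to $[-k,k]$ and rescaled to unit variance. Define
$$
z_t^{(k)}=F_k^{-1}\Big(\frac{\lfloor k\,\mathcal N(z_t)\rfloor+\mathcal N(\epsilon_{t+1})}{k}\Big).
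$$
The argument of $F_k^{-1}$ is uniform, so $z_t^{(k)}$ has law $F_k$. The series is stationary and $q$-dependent. It converges to $z_t$ almost surely, and also in $L^2$ because the second moments agree.

The fractional part of $kF_k(z_t^{(k)})$ is $\mathcal N(\epsilon_{t+1})$. Thus $\epsilon_{t+1}$ is a function of $z_t^{(k)}$. Polynomials are dense in $L^2(F_k)$, so there is a polynomial $g_k$ with $Eg_k(z_t^{(k)})=0$ and
$$\|g_k(z_t^{(k)})-\phi z_t^{(k)}-\epsilon_{t+1}\|_{L^2}\le1/k.$$
Set
$$
Y_t^{(k)}=g_k(z_t^{(k)})+\tilde\epsilon_{t+1}/k,
$$
where the $\tilde\epsilon_t$ are new iid standard normal variables. This model satisfies (i), (ii), and Assumptions 3.1–3.3.

As $k\to\infty$, $(z_t^{(k)},Y_t^{(k)})\to(z_t,Y_t)$ in $L^2$, and the slice indicators converge in $L^2$ as well. The matrices $M$ therefore converge, both at $c$ and at zero. Assumption 4.1 holds for large $k$, and the series $\psi$ converge in $L^2$ after a choice of sign. By Lemma A.5, the three limiting coverages are below $\delta$ for large $k$. ∎
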